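# Gradient flow combinations of search directions can converge to maximizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moguerza and Prieto combine a modified Newton direction, the gradient of a merit function and a direction of negative curvature by following the gradient flow of a quadratic model on their span. Their local analysis assumes convergence to a second-order KKT point. We show that this assumption can fail on an open set of initial values, although negative curvature is detected and used in every iteration.

Suppose that the penalty parameter is positive and held fixed, and that the first trial step is a smooth function of the smallest model eigenvalue. We construct a quadratic program in four variables on which the algorithm converges to the global maximizer, from infeasible starting points with small barrier parameters. The behavior survives small smooth perturbations of the problem. In higher dimensions it occurs when the directions of negative curvature span the whole null space of the constraints.

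We also consider all smooth, basis-independent rules that combine three directions by applying to the reduced gradient a positive definite matrix determined by the reduced Hessian. Every such rule other than steepest descent fails in the same way. Finally, for a factorization with a threshold on its pivots, we give an example without equality constraints in which the objective decreases monotonically to a saddle value.

**Key words.** negative curvature – gradient flows – subspace methods – interior-point methods – saddle points

## 1. Introduction

Our purpose is to determine whether a family of procedures for combining search directions can be guaranteed to find second-order points of

$$\min_x\ f(x)\quad\text{s.t.}\quad c(x)=0,\quad x\ge 0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are three times continuously differentiable.

A direction of negative curvature has neither a natural length nor a natural sign. Moré and Sorensen [10] fix both explicitly, while Byrd et al. [3] obtain them from a small trust-region problem. Building on Behrman [1], Moguerza and Prieto [9] proposed to retain only the subspace spanned by the available directions, and to search along the gradient flow of a quadratic model restricted to it. Lengths and signs then play no role, and further directions can be added freely.

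The analysis of the resulting algorithm, GFIPM, concerns its rate of convergence. It assumes that the iterates converge to a second-order KKT point (Assumption A.8 in [9]), and leaves global convergence open. One cannot expect this assumption to hold for all starting points, since a gradient flow does not leave the stable manifold of a saddle. It is natural to expect it for almost all of them. Results of this kind are known for many methods that use no curvature information at all, see Lee et al. [8] and Muşat and Boumal [11].

We show that no such result holds for GFIPM, once the details left open in [9] are fixed as in Section 2.2.

- With a fixed penalty parameter, a nondegenerate constrained maximizer can attract an open set of initial values. This happens for an open set of problems, and for any number of directions of negative curvature (Theorem 1).
- Replacing the matrix exponential does not help. Among the linear rules for three directions defined in Section 2.3, all but steepest descent have the same defect (Theorem 2).
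- The multipliers are not the only cause. For the factorization and step parameters of Section 5, a saddle can attract an open set when $m=0$, with a direction of negative curvature arbitrarily close to the exact eigenvector (Theorem 3).

Attraction to nonminimizers is known in other settings. Gould and Toint [7] give barrier minimizers that converge to a saddle at which strict complementarity fails. Nouiehed et al. [12] treat the projected gradient method, and Davis and Drusvyatskiy [5] a proximal method on a nonsmooth function. The examples for gradient descent in [11, 13] use exceptional step sizes. In none of them is the method supplied with a direction of negative curvature. We know of no earlier example in which such a direction belongs to the search subspace at every iteration and an open set is still attracted.

The mechanism is that the subspace turns with the iterate. A displacement along a direction of negative curvature is amplified by the step, but it also changes the next subspace, and that change can cancel the displacement. We tune this feedback by pole assignment, a standard device of linear control, see Wonham [14].

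Section 2 recalls the algorithm and defines the class of rules. Section 3 constructs the constrained examples, and Section 4 proves that they attract the iterates. Section 5 treats the case without equality constraints, and Section 6 discusses the scope of the results.

## 2. The interior-point algorithm

We only need the iterations of [9] in which negative curvature is present. An iterate consists of $x>0$, multipliers $\lambda$, dual variables $z>0$ and a vector $\mu>0$ of barrier parameters. We write $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$ and $L=f-\lambda^Tc$. The subscript $+$ marks the next iterate.

### 2.1. The directions and the search

The merit function is

$$L_A(x,\lambda;\mu,\rho)=L(x,\lambda)-\sum_i\mu_i\log x_i+\frac\rho2\|c(x)\|^2 .$$

Its gradient $d_g$ and its model Hessian $W$ are given by

$$\begin{gathered}d_g=\nabla f-X^{-1}\mu-\nabla c^T(\lambda-\rho c),\\ G=\nabla_{xx}L(x,\lambda-\rho c)+X^{-1}Z,\qquad W=G+\rho\nabla c^T\nabla c .\end{gathered} \tag{2}$$

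The modified Newton direction $d_x$ solves

$$\bar Gd_x-\nabla c^Td_\lambda=-\nabla f+\nabla c^T\lambda+X^{-1}\mu,\qquad \nabla c\,d_x=-c, \tag{3}$$

where $\bar G$ is a modification of $G$. If $G$ has negative curvature on the null space of $\nabla c$, the factorization of Forsgren and Murray [6] provides $d_n$ with $\nabla c\,d_n=0$ and $d_n^TGd_n<0$. This direction is retained if

$$d_n^T\big(\nabla_{xx}L(x,\lambda-\rho c)+\operatorname{diag}(\mu)X^{-2}\big)d_n<0. \tag{4}$$

As suggested in the conclusions of [9], we allow $r\ge1$ linearly independent directions of this kind. The original algorithm has $r=1$.

Let the columns of $B$ be an orthonormal basis for the span of all the directions. Let $\delta_{\min}<0$ be the smallest eigenvalue of the reduced Hessian $U=B^TWB$. The search curve and its parameter $s$ are

$$\gamma=-B\,\varphi_t(U)\,B^Td_g,\qquad \varphi_t(\delta)=\int_0^t\exp(-t'\delta)\,dt',\qquad s=\varphi_t(\delta_{\min}). \tag{5}$$

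For a fixed $\sigma\in(0,1)$, the values $s=s_0,s_0/2,\dots$ are tried until

$$L_A(x+\gamma,\lambda;\mu,\rho)\le L_A(x,\lambda;\mu,\rho)-\sigma s\min(\|d_g\|^2,\|d_x\|^2). \tag{6}$$

Steps that approach the bounds are shortened, but this will never occur in our examples. With $\tilde g=B^Td_g$, so that $\|\tilde g\|=\|d_g\|$, the decrease in the model is

$$-d_g^T\gamma-\tfrac12\gamma^TW\gamma=\tfrac12\tilde g^T\varphi_{2t}(U)\tilde g. \tag{7}$$

### 2.2. The parameter updates

Let $\tau=\max(0.995,1-\|\mu\|)$. The new dual variables are

$$z_+=(1-\alpha_d)z+\alpha_dX^{-1}(\mu-Zd_x), \tag{8}$$

where $\alpha_d$ is the largest value in $(0,1]$ such that $z_+\ge(1-\tau)z$.

Let $F=(\nabla f-\nabla c^T(\lambda-\rho c)-z,\ c,\ Xz)$. When $\|F\|<1$, the only case we need, the barrier update uses $\theta=\|F\|^2$ and is

$$(\mu_+)_i=\min\Big\{\mu_i,\ \min\big(\tfrac14,\exp(-1/\theta)\big)\max\Big(\frac{\theta x_iz_i}{\|Xz\|^2},\frac{x^Tz}{n}\Big)\Big\}. \tag{9}$$

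The description in [9] leaves some details of these iterations open. Its trial value $s_0=1/\delta_{\min}$ is meaningful only if $\delta_{\min}>0$, and its penalty update is stated only in the absence of negative curvature. We adopt the following conventions.

*C.1* The value $s_0$ is an arbitrary positive $C^1$ function of $\delta_{\min}<0$, for example $1/|\delta_{\min}|$ or a constant.

*C.2* The parameter $\rho>0$ does not change while negative curvature is present.

*C.3* Near the point under study, $\bar G$ is bounded, and it is uniformly positive definite on the null space of $\nabla c$.

*C.4* The least-squares estimate $\lambda_+$ prescribed in [9] minimizes $\|\nabla f-\nabla c^T\lambda-z\|$ at $x_+$, for either the old or the new $z$. Formula (9) is evaluated at either the old or the new $(x,\lambda,z)$.

Let $x^*>0$ be a first-order KKT point with multiplier $\lambda^*$. We call $x^*$ a *trap* if every neighborhood of $(x^*,\lambda^*,0,0)$ contains a nonempty open set of initial values $(x_0,\lambda_0,z_0,\mu_0)$ such that:

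- the directions of negative curvature are found and retained in every iteration;
- the iterates converge to $(x^*,\lambda^*,0,0)$.

At a trap $F\to0$, so the stopping test of [9] eventually reports success.

### 2.3. Other ways to combine the directions

Let $p=r+2$. Let $\mathcal D_p$ be the open set of symmetric $p\times p$ matrices with distinct eigenvalues, at least one of them negative.

A *linear rule* is a $C^1$ map $\Psi$ from $\mathcal D_p$ to the symmetric positive definite matrices such that

$$\Psi(R^TUR)=R^T\Psi(U)R\quad\text{for all orthogonal }R. \tag{10}$$

We write $\Phi(U)=\Psi(U)^{-1}$. The step defined by the rule is

$$\gamma=-B\,\Phi(B^TWB)\,B^Td_g. \tag{11}$$

Condition (10) makes this step depend on the directions only through their span. We denote by $\mathcal A(\Psi)$ the preceding algorithm with its search replaced by (11).

By C.1, the first trial step of GFIPM comes from a linear rule, which we call the *flow rule*. Other examples are the shifted Newton rule $\Psi(U)=U-2\delta_{\min}I$, and $\Psi(U)=(U^2+\epsilon I)^{1/2}$ with $\epsilon>0$, a smoothed form of the rule in Dauphin et al. [4].

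We call a rule *scalar* if $\Psi(U)$ is always a multiple of $I$. Its step is then a positive multiple of $-d_g$.

Taking diagonal sign matrices in (10) shows that $U$ and $\Psi(U)$ have the same orthonormal eigenvectors $o_i$. Let $\delta_i$ and $\psi_i$ be the corresponding eigenvalues. Differentiating (10) along a rotation in the plane of $o_i$ and $o_j$ gives, for $i\ne j$,

$$\Psi'(U)[o_io_j^T+o_jo_i^T]=\psi_{ij}\,(o_io_j^T+o_jo_i^T),\qquad \psi_{ij}=\frac{\psi_i-\psi_j}{\delta_i-\delta_j}. \tag{12}$$

The analogous formula holds for $\Phi$.

## 3. The construction of the examples

### 3.1. The iteration on a quadratic program

Take $n=r+3$, $m=3$ and $x^*=(1,\dots,1)^T$. Choose an orthonormal basis whose first $r$ vectors are orthogonal to $x^*$. Let $e=(w,y)\in\mathbb R^r\times\mathbb R^3$ be the coordinates of $x-x^*$ in this basis. We write $P$ for the orthogonal projector onto the first $r$ coordinates, and use the subscript $11$ for leading $r\times r$ blocks.

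Consider the problem

$$\min\ \tfrac12e^THe\quad\text{s.t.}\quad Ay=0,\quad x\ge0, \tag{13}$$

with $A$ nonsingular and $H_{11}$ negative definite. Its feasible set is a bounded polytope, on which $x^*$ is the unique global maximizer.

We first study the *barrier-free iteration*, in which $\mu=z=0$, the bounds are ignored and $\lambda$ is the least-squares estimate. Define

$$Q=\rho A^TA,\qquad W_*=H+\operatorname{diag}(0,Q),\qquad N=PW_*+\operatorname{diag}(0,Q).$$

Then $W=W_*$ and $d_g=Ne$. Given $\rho>0$, every positive definite $Q$ and every symmetric $W_*$ with negative definite leading block arise from some problem (13).

The directions of negative curvature span $\mathbb R^r\times\{0\}$. By (3), the $y$-component of $d_x$ is $-y$. Hence, whatever the factorization, the search subspace is

$$S(e)=\mathbb R^r\times\operatorname{span}(y,Qy).$$

The next iterate is

$$\mathcal T(e)=e-B\,\Phi(B^TW_*B)\,B^TNe .$$

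The map $\mathcal T$ is homogeneous of degree one, and $\mathcal T(e)\in S(e)$ because $e\in S(e)$.

We separate size from direction by writing

$$e=h\,(\zeta,1,\alpha,\beta),\qquad v=(\zeta,\alpha,\beta)\in\mathbb R^r\times\mathbb R\times\mathbb R .$$

Let $\mathcal G$ be the map that $\mathcal T$ induces on $v$. Suppose that the $(1,2)$ entry of $Q$ is nonzero and that $\alpha,\beta$ are small. For $y=(1,\alpha,\beta)$, the vector $Qy-(Qy)_1y$ is then a nonzero multiple of $(0,1,\chi)$, with $\chi$ a smooth function of $(\alpha,\beta,Q)$.

Let $a_1,\dots,a_p$ be the unit vectors of $\mathbb R^p$, and put $a=a_{p-1}$ and $b=a_p$. We obtain

$$S(e)=\{(\xi,\ell^T\xi):\xi\in\mathbb R^p\},\qquad \ell=(\beta-\alpha\chi)a+\chi b. \tag{14}$$

Since $\mathcal T(e)\in S(e)$, it follows that

$$\beta_+-\beta=\chi\,(\alpha_+-\alpha). \tag{15}$$

### 3.2. Stabilizing a ray

We look for a ray along which $\mathcal T$ contracts by a factor $1-\kappa$. Let $U\in\mathcal D_p$, $\kappa\in(0,1)$ and $K=\kappa\Psi(U)-U$. If $K_{11}$ is nonsingular, there is a unique vector

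$$u=(\bar w,1,0)\in\mathbb R^p\quad\text{with}\quad PKu=0 .$$

Define $\Pi:\mathbb R^r\times\mathbb R\times\mathbb R\to\mathbb R^{r+1}$ by $\Pi(\xi,\xi',\xi'')=(\xi-\xi'\bar w,\ \xi'')$. This map is onto, and its kernel is spanned by $u$.

Write the first $r$ columns of $\Pi(I-\Phi(U)PU)$ as $\binom{J_1}{\eta^T}$, with $\eta\in\mathbb R^r$. For $\omega\in\mathbb R^p$, let $\Delta_\omega=b\omega^T+\omega b^T$.

We call $(U,\kappa)$ *admissible* if $K_{11}$ is nonsingular and the following conditions hold.

(a) $U_{11}$ is negative definite and $a^T\Psi(U)u>0$.

(b) $b^T\Psi(U)u\ne0$.

(c) The vector $\Psi(U)u$ and the vectors $\Psi'(U)[\Delta_\omega]u$, $\omega\in\mathbb R^p$, span $\mathbb R^p$.

(d) The vectors $\eta,J_1^T\eta,\dots,(J_1^T)^{r-1}\eta$ are linearly independent.

Condition (d) says that every displacement along the null space eventually turns the subspace. Condition (c) says that the effect of this turning on the step can be chosen freely.

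**Lemma 1.** *Let $(U,\kappa)$ be admissible, and put $\bar e=(u,0)$ and $\bar v=(\bar w,0,0)$. There exist $Q\succ0$, with nonzero $(1,2)$ entry, and a symmetric $W_*$, with leading $p\times p$ block $U$, such that:*

(i) *$\mathcal T(\bar e)=(1-\kappa)\bar e$, and $\chi=0$ at $\bar v$;*

(ii) *the Jacobian $J=\partial(\zeta_+,\alpha_+)/\partial(\zeta,\alpha)$ at $\bar v$ is nilpotent.*

*Proof.* We omit the argument $U$ of $\Psi$ and $\Phi$. Let $q_1=\kappa a^T\Psi u>0$ and $q_2=\kappa b^T\Psi u\neq0$, and set

$$Q=\begin{pmatrix}q_1&q_2&0\\ q_2&q_3&q_2\\0&q_2&q_3\end{pmatrix},\qquad W_*=\begin{pmatrix}U&\omega\\ \omega^T&\omega_0\end{pmatrix}.$$

Here $q_3$ is large enough that $Q\succ0$, $\omega_0$ is arbitrary, and $\omega$ will be chosen below. We have $S(\bar e)=\mathbb R^p\times\{0\}$. From $PKu=0$ we also have $N\bar e=(\kappa\Psi u,0)$. This proves (i).

Now let $e=(\xi,0)$ with $\xi=(\zeta,1,\alpha)$. Then $\chi=\alpha+O(\alpha^2)$, so $\ell=\alpha b+O(\alpha^2)$ in (14). With $B=\binom{I}{\ell^T}(I+\ell\ell^T)^{-1/2}$ we obtain

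$$B^TW_*B=U+\alpha\Delta_\omega+O(\alpha^2),\qquad B^TNe=N_p\,\xi+O(\alpha^2),$$

where $N_p$ is the leading $p\times p$ block of $N$. This block does not depend on $\omega$, and its first $r$ columns are those of $PU$. The first $p$ components of $\mathcal T(e)$ are therefore

$$\xi-\Phi(U+\alpha\Delta_\omega)N_p\,\xi+O(\alpha^2).$$

At $(1-\kappa)u$, the map from these components to $(\zeta_+,\alpha_+)$ has derivative $\Pi/(1-\kappa)$. Using $\Phi N_pu=\kappa u$, we find

$$(1-\kappa)J=\begin{pmatrix}J_1&\pi\\ \eta^T&\pi_0\end{pmatrix},\qquad \binom{\pi}{\pi_0}=\Pi(I-\Phi N_p)b+\kappa\,\Pi\Phi\,\Psi'[\Delta_\omega]u .$$

The map $\Pi\Phi$ is onto and its kernel is spanned by $\Psi u$. By (c), the column $(\pi,\pi_0)$ takes every value in $\mathbb R^{r+1}$ as $\omega$ varies.

The characteristic polynomial of $(1-\kappa)J$ is

$$(\nu-\pi_0)\det(\nu I-J_1)-\eta^T\operatorname{adj}(\nu I-J_1)\,\pi .$$

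For $\pi_0=-\operatorname{tr}J_1$, the first term is $\nu^{r+1}$ plus a polynomial of degree less than $r$.

The linear map $\pi\mapsto\eta^T\operatorname{adj}(\nu I-J_1)\pi$ is injective. Indeed, if the image is zero, expanding $(\nu I-J_1)^{-1}$ at infinity gives $\eta^TJ_1^j\pi=0$ for all $j$, and then $\pi=0$ by (d). The map is therefore onto the polynomials of degree less than $r$. For a suitable $\omega$, the characteristic polynomial is $\nu^{r+1}$. □

### 3.3. Existence of admissible pairs

Let $\Lambda=\operatorname{diag}(\delta_1,\dots,\delta_p)\in\mathcal D_p$, with $\delta_1,\dots,\delta_r<0$. Fix $\kappa\in(0,1)$ such that $\kappa\Psi(\Lambda)-\Lambda$ is nonsingular, which excludes at most two values. We search among the matrices $U=R^T\Lambda R$, $R\in SO(p)$. These are all the symmetric matrices with the spectrum of $\Lambda$.

The next result allows us to check the conditions one at a time.

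**Lemma 2.** *Suppose that each of (b), (c) and (d) holds, with $K_{11}$ nonsingular, for some $R$ that may depend on the condition. Then $(R^T\Lambda R,\kappa)$ is admissible for some $R$.*

*Proof.* By (10), the matrices $\Psi(U)$, $\Phi(U)$ and $\Psi'(U)[\Delta]=R^T\Psi'(\Lambda)[R\Delta R^T]R$ are polynomial in $R$. The vector $u$ is rational in $R$, with denominator $\det K_{11}$.

After taking sums of squares of minors and clearing denominators, each of (b), (c) and (d) states that a polynomial in $R$ is nonzero. Since $SO(p)$ is a connected analytic manifold, a polynomial that is nonzero at one of its points is nonzero on an open dense subset.

Finally, (a) holds near $R=I$, because $u=a$ at $R=I$. The four sets therefore intersect. □

**Lemma 3.** (i) *Suppose that, for some ordering of the points $(\delta_i,\psi_i)$, we have $\psi_{p-1}\neq\psi_p$. Then (b) holds for some $R$. If in addition none of the first $r$ points lies on the line through the last two, then (c) holds for some $R$.*

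(ii) *Suppose that, for an ordering with $\delta_1,\dots,\delta_r<0$, we have $\psi_j\ne\psi_p$ for $j\le r$, and the ratios $\delta_j/\psi_j$, $j\le r$, are distinct. Then (d) holds for some $R$.*

*In each case $K_{11}$ is nonsingular for that $R$.*

*Proof.* (i) For a small $\phi>0$, take $U$ with eigenvectors

$$o_j=a_j\ \ (j\le r),\qquad o_{p-1}=a\cos\phi-b\sin\phi,\qquad o_p=a\sin\phi+b\cos\phi .$$

Then $K$ is nonsingular and block diagonal, so $K_{11}$ is nonsingular and $u=a$. Condition (b) follows from

$$b^T\Psi(U)a=(\psi_p-\psi_{p-1})\sin\phi\cos\phi .$$

For $j\le r$, formula (12) gives

$$\Psi'(U)[\Delta_{a_j}]a=(\psi_{jp}-\psi_{j,p-1})\sin\phi\cos\phi\ a_j .$$

The coefficient is nonzero when the three points involved are not collinear. Moreover, as $\phi\to0$,

$$\Psi(U)a\to\psi_{p-1}a,\qquad \Psi'(U)[\Delta_a]a\to\psi_{p-1,p}\,b\ne0 .$$

These $p$ vectors span $\mathbb R^p$ for small $\phi>0$.

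(ii) Let $R=\exp(\epsilon\Xi)$, with $\Xi=\sum_{j\le r}(ba_j^T-a_jb^T)$. For $j\le r$,

$$b^T\Phi(U)a_j=\epsilon(1/\psi_p-1/\psi_j)+O(\epsilon^2).$$

Hence

$$\eta_j=\epsilon\,\delta_j(1/\psi_j-1/\psi_p)+O(\epsilon^2),\qquad J_1=\operatorname{diag}(1-\delta_j/\psi_j)+O(\epsilon).$$

The determinant of the vectors in (d), divided by $\epsilon^r$, tends to a nonzero multiple of a Vandermonde determinant with distinct nodes. Thus (d) holds for small $\epsilon\ne0$. □

**Lemma 4.** *For the flow rule, every $r\ge1$, and every $\Lambda$ and $\kappa$ as above, some pair $(R^T\Lambda R,\kappa)$ is admissible.*

*Proof.* We have $\psi_i=1/\varphi_t(\delta_i)$, with the same $t>0$ for all $i$. By (5), the function $1/\varphi_t$ is strictly increasing.

It is also strictly convex. Indeed, $1/\varphi_t(\delta)=\frac\delta2\big(1+\coth\frac{t\delta}2\big)$, and $(\nu\coth\nu)''=2(\nu\coth\nu-1)/\sinh^2\nu>0$.

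The $\psi_i$ are therefore distinct, and no three of the points $(\delta_i,\psi_i)$ are collinear. The ratios $\delta_j/\psi_j=1-\exp(-t\delta_j)$ are also distinct. Lemmas 2 and 3 give the result. □

With three directions, no special property of the exponential is needed.

**Lemma 5.** *Let $r=1$, and let $\Psi$ be a linear rule that is not scalar. For all but at most two values of $\kappa\in(0,1)$ there is an admissible pair $(U,\kappa)$.*

*Proof.* Suppose first that the three points $(\delta_i,\psi_i)$ are not collinear for some $\Lambda\in\mathcal D_3$. Then the $\psi_i$ are not all equal, and each part of Lemma 3 applies for a suitable ordering. Lemma 2 gives the result.

Otherwise,

$$\Psi(U)=c_1(U)U+c_0(U)I\quad\text{on }\mathcal D_3,$$

where $c_0$ and $c_1$ are orthogonally invariant $C^1$ functions and $c_1\not\equiv0$. On the open set where $c_1\neq0$, let $\nu=c_0/c_1$.

We claim that $\nu'\neq0$ somewhere. If not, $\nu$ equals a constant $\nu_0$ on a component $\mathcal C$ of this set. The identity $\Psi(U)=c_1(U)(U+\nu_0I)$ extends to the closure of $\mathcal C$ in $\mathcal D_3$. As $\Psi\succ0$, we have $c_1\ne0$ on that closure, so $\mathcal C$ is both open and closed in $\mathcal D_3$.

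The set $\mathcal D_3$ is connected, being a continuous image of the product of $SO(3)$ and a convex set of ordered spectra. Hence $\mathcal C=\mathcal D_3$. But $U+\nu_0I$ is indefinite for some $U\in\mathcal D_3$, which contradicts $\Psi\succ0$ and proves the claim.

Choose $\Lambda$ with $\delta_1<0$, $c_1(\Lambda)\neq0$ and $\nu'(\Lambda)\ne0$. The $\psi_i$ are distinct, so Lemma 3 provides (b) and (d). For (c), observe that

$$\Psi'(U)[\Delta]u\equiv c_1\big(\Delta u+\nu'(U)[\Delta]\,u\big)\pmod{\Psi(U)u},$$

while $\Delta_bu=0$ and $\Delta_uu=\|u\|^2b$. Condition (c) therefore holds if

$$\nu'(U)[bb^T]\ne0\qquad\text{and}\qquad\det(u,\ b,\ Uu)\ne0 . \tag{16}$$

The first quantity equals $\nu'(\Lambda)[(Rb)(Rb)^T]$. It is nonzero for some $R$, since the matrices $(Rb)(Rb)^T$ span the symmetric matrices.

For the second, let $R$ be a small nontrivial rotation of the first two coordinates. Then $u$ and $Uu$ are orthogonal to $b$. If the determinant vanished, $u$ would be an eigenvector of $U$, and hence of the nonsingular matrix $K$. The equation $PKu=0$ would give $u=a$, which is not an eigenvector of $U$.

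By the density argument of Lemma 2, both conditions in (16) hold for a common $R$. Lemma 2 now completes the proof. □

## 4. Convergence to the maximizer

The ray constructed in Lemma 1 need not attract nearby directions, because (15) leaves $\beta$ neutral. We show that nearby directions nevertheless move only a short total distance. We write $h_k$ and $v_k$ for the size and direction of $e_k$.

**Lemma 6.** *Let $(W_*,Q)$ be given by Lemma 1, and let $0<\epsilon<\min(\kappa,1-\kappa)$. Every sufficiently small closed ball $V$ centered at $\bar v$ contains a neighborhood $V_0$ of $\bar v$ with the following property.*

*For all data close enough to $(W_*,Q)$ and every $C>0$, there is $\bar h>0$ such that, if $v_0\in V_0$, $0<h_0<\bar h$ and*

$$v_j\in V,\qquad\|e_{j+1}-\mathcal T(e_j)\|\le Ch_j^2\qquad(j=0,\dots,k),$$

*then $v_{k+1}\in V$ and $|h_{k+1}/h_k-(1-\kappa)|\le\epsilon$.*

*Proof.* Let $\mathcal R(v)$ consist of the first $r+1$ components of $\mathcal G(v)-v$. Near the reference values, it is a $C^1$ function of $v$ and the data. By (15),

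$$\mathcal G(v)=v+E(v)\mathcal R(v),\qquad E(v)=\begin{pmatrix}I_{r+1}\\ 0\ \cdots\ 0\ \ \chi\end{pmatrix}.$$

Consequently,

$$\mathcal R(\mathcal G(v))=\Big[I+\int_0^1\mathcal R'\big(v+\nu E(v)\mathcal R(v)\big)\,d\nu\ E(v)\Big]\mathcal R(v).$$

The bracket is continuous in $v$ and the data, and it equals $J$ at the reference values. Since $J$ is nilpotent, we can choose a norm in which $\|J\|\le1/4$.

For a small ball $V$ and nearby data, we then have

$$\|\mathcal R(\mathcal G(v))\|\le\tfrac12\|\mathcal R(v)\|\qquad(v\in V).$$

We may also assume that on $V$ the map $\mathcal T$ multiplies $h$ by a factor within $\epsilon/2$ of $1-\kappa$. For small $\bar h$, the stated bound on $h_{j+1}/h_j$ follows by induction, so the $h_j$ decrease geometrically.

Furthermore, $v_{j+1}=\mathcal G(v_j)+O(h_j)$, and hence

$$\|\mathcal R(v_{j+1})\|\le\tfrac12\|\mathcal R(v_j)\|+O(h_j).$$

Summing gives

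$$\|v_{k+1}-v_0\|\le C_1\|\mathcal R(v_0)\|+O(h_0),$$

uniformly in $k$, with $C_1$ independent of $C$ and of the nearby data.

Now $\mathcal R(\bar v)=0$ for the reference data. We can therefore choose $V_0$ and the neighborhood of the data so that $\|v_0-\bar v\|+C_1\|\mathcal R(v_0)\|$ is at most half the radius of $V$. A small enough $\bar h$ then gives $v_{k+1}\in V$. □

We next control the dual variables and barrier parameters. Let $\hat\lambda(x)$ minimize $\|\nabla f(x)-\nabla c(x)^T\lambda\|$. We say that an iterate is *$h$-regular* if

$$\|\mu\|\le h^4,\qquad \mu_i^2\le z_i\le h^3\ \text{ for all }i,\qquad\|\lambda-\hat\lambda(x)\|\le h^2. \tag{17}$$

**Lemma 7.** *Assume C.3 and C.4, with $\rho$ fixed. Let $x^*>0$ be a first-order KKT point at which $\nabla c$ has full row rank, where $m=0$ is allowed. Given $C>0$, the following holds for all small enough $h>0$. If an iterate is $h$-regular and*

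$$\|x-x^*\|\le Ch,\qquad\|x_+-x^*\|\le Ch,\qquad h_+\ge h/C,$$

*then the next iterate is $h_+$-regular.*

*Proof.* The right-hand sides of (3) are $O(h)$, so $d_x=O(h)$ by C.3. Also, $\tau=1-\|\mu\|$. The dual direction satisfies

$$X^{-1}(\mu-Zd_x)-z\ge-(1+O(h))z,$$

so $\alpha_d=1-O(h)$. Then (8) gives $z_+=O(h^4)$, and C.4 gives $\lambda_+-\hat\lambda(x_+)=O(h^3)$.

For the lower bound on $z_+$ there are two cases. If $z_i\ge\mu_i$, then $(z_+)_i\ge\|\mu\|z_i\ge\mu_i^2$. If $z_i<\mu_i$, then for small $h$,

$$(z_+)_i\ge\alpha_d\,\mu_i\,(1-|(d_x)_i|)/x_i\ge\mu_i^2 .$$

In both cases $(z_+)_i\ge\mu_i^2\ge(\mu_+)_i^2$.

At either point where (9) may be evaluated, we thus have $\theta=O(h^2)$ and $z_i\ge\mu_i^2$. The maximum in (9) is at most $\max(\theta/(x_iz_i),1)\le\mu_i^{-2}$. It follows that

$$(\mu_+)_i\le\min\big(\mu_i,\ \exp(-1/\theta)\mu_i^{-2}\big)\le\exp(-1/(3\theta))=o(h^4).$$

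These estimates imply (17) for the new iterate. □

We can now pass from the barrier-free iteration to the complete algorithm.

**Lemma 8.** *Assume C.2–C.4. Let $(U,\kappa)$ be admissible, and let (13) be the problem obtained from Lemma 1. Then $x^*$ is a trap for $\mathcal A(\Psi)$. Given $\epsilon>0$, the open sets of initial values can be chosen so that, in all iterations,*

$$\|x_+-x^*\|\le(1-\kappa+\epsilon)\|x-x^*\|,\qquad \|B^TWB-U\|\le\epsilon .$$

*The same holds, at a nearby strict local maximizer, for all $C^3$ functions $f$ and $c$ that are sufficiently close to those of (13) in the $C^2$ norm near $x^*$.*

*Proof.* We treat the perturbed problem directly. The KKT matrix of (13) is nonsingular. The perturbed problem thus has a nearby KKT point, again denoted by $x^*$, with full-rank Jacobian and negative definite Lagrangian Hessian on its null space.

Rotate the coordinates slightly so that $\nabla c(x^*)=(0\ \ A)$, and put $H=\nabla_{xx}L(x^*,\lambda^*)$. The resulting data $(W_*,Q)$ are close to those of Lemma 1.

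Consider an $h$-regular iterate with $e=h(\zeta,1,\alpha,\beta)$, $v\in V$ and $h>0$ small. Every nonzero vector in the null space of $\nabla c(x)$ has negative curvature for $G$ and satisfies (4). The $r$ directions are therefore retained, and they span this null space.

The vector $\nabla f-\nabla c^T\hat\lambda$ is the orthogonal projection of $\nabla_xL(x,\lambda^*)=He+O(h^2)$ onto the same null space. From (2) and (17),

$$d_g=Ne+O(h^2),\qquad W=W_*+O(h).$$

The components of $d_x$ and $d_g$ orthogonal to the null space are $-(0,y)+O(h^2)$ and $(0,Qy)+O(h^2)$. The vectors $y/h$ and $Qy/h$ are uniformly linearly independent on $V$.

The search subspace therefore has dimension $p$, and it has an orthonormal basis within $O(h)$ of one for $S(e)$. Since $\Phi$ is $C^1$,

$$e_+=\mathcal T(e)+O(h^2). \tag{18}$$

Start with $v_0$ in the interior of $V_0$, $h_0>0$ small, and strict inequalities in (17). These conditions define a nonempty open set. By (18) and Lemmas 6 and 7, induction shows that $v_k\in V$, that the $k$th iterate is $h_k$-regular, and that $h_k\to0$ geometrically.

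The two stated bounds follow by applying Lemma 6 with a smaller $\epsilon$ and a small enough $V$. □

Our main result follows once the sufficient decrease test is checked.

**Theorem 1.** *Assume C.1–C.4. Let $r\ge1$, $\rho>0$ and $\sigma,\epsilon\in(0,1)$ be arbitrary. There is a quadratic program with $r+3$ variables, three linear equality constraints and a bounded feasible set, whose unique global maximizer $x^*$ is a trap for GFIPM with $r$ directions of negative curvature. In every iteration from the corresponding open sets:*

(i) *the directions of negative curvature span the null space of the constraint Jacobian;*

(ii) *the first trial step is accepted;*

(iii) *$\|x_+-x^*\|\le\epsilon\|x-x^*\|$.*

*The same conclusions hold at a nearby strict local maximizer of every $C^3$ problem that is sufficiently close in the $C^2$ norm near $x^*$.*

*Proof.* If all eigenvalues were equal to $-1$, the first trial step would satisfy $\exp(t)=1+s_0$, and so

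$$\tfrac12\varphi_{2t}(-1)=s_0+\tfrac12s_0^2>s_0 .$$

By C.1 and continuity, we can choose $\Lambda\in\mathcal D_p$ close to $-I$ such that $\frac12\varphi_{2t}(\delta_i)>s_0$ for all $i$.

Lemma 4 gives an admissible pair with this spectrum and $1-\kappa<\epsilon$. Apply Lemma 8, with a tolerance so small that (iii) holds and $\frac12\varphi_{2t}(B^TWB)\succeq s_0I$ in all iterations.

Along the step, the Hessian of $L_A$ differs from $W$ by $O(h)$. By (7), the decrease in $L_A$ is at least $s_0\|d_g\|^2-O(h^3)$. Moreover, $\|d_g\|\ge\|Qy\|-O(h^2)$ is bounded below by a positive multiple of $h$.

Since $\sigma<1$, condition (6) holds at $s_0$ for small $h$. The step is $O(h)$ and $x^*>0$, so it is not shortened. Thus GFIPM generates the same iterates as $\mathcal A(\Psi)$ for the flow rule. □

The iterates in Theorem 1 are infeasible. Each search decreases the merit function, but the multiplier estimate changes between searches.

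The theorem shows that Assumption A.8 of [9] cannot be deduced from the other assumptions made there. For $r=1$, let the null space be spanned by $(-3,-1,1,3)^T$. The second-order KKT points are then the two endpoints of the feasible segment. At each, exactly one bound is active, strict complementarity holds and the sufficient optimality conditions are satisfied. The iterates, multipliers and penalty parameter are bounded, and the iterates stay away from the bounds.

The choice of $\Lambda$ near $-I$ serves only to cover every $\sigma<1$. We may instead take $\delta_{p-1},\delta_p>0$ and $\omega_0$ large, so that $W_*$ has only the $r$ unavoidable negative eigenvalues. The same proof then applies whenever $\sigma s_0<\frac12\min_i\varphi_{2t}(\delta_i)$.

Our next result identifies the linear rules that share this behavior.

**Theorem 2.** *Assume C.2–C.4. Let $\Psi$ be a linear rule for three directions, and let $\rho>0$.*

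(i) *If $\Psi$ is not scalar, there is a problem (13) in four variables whose global maximizer is a trap for $\mathcal A(\Psi)$. It also attracts an open set under the barrier-free iteration. The trap persists under the perturbations described in Theorem 1.*

(ii) *If $\Psi$ is scalar, then on every problem (13) the barrier-free iteration can converge to $x^*$ only from starting points in a hyperplane.*

*Proof.* Part (i) follows from Lemmas 5, 6 and 8.

For (ii), the iteration is $e_{k+1}=(I-t_kN)e_k$ with $t_k>0$. The matrix $N$ is block triangular, with diagonal blocks $H_{11}$ and $Q$. It therefore has a negative eigenvalue, with a real left eigenvector $\xi$. The sequence $|\xi^Te_k|$ is nondecreasing, so $e_k\to0$ requires $\xi^Te_0=0$. □

The turning of the subspace is essential in (i). If $B$ is frozen at its value on the ray, the iteration in that subspace is linear, with matrix $I-\Phi N_p$. For $r=1$ we have $\det N_p<0$. Hence $\Phi N_p$ has a negative eigenvalue, and the frozen iteration is unstable.

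## 5. An example without equality constraints

When $m=0$, neither $\lambda$ nor $\rho$ enters the step. The subspace now depends on the factorization, which we specify as follows.

*C.5* The matrix $G$ is factored as $YDY^T$ with complete pivoting, see Bunch and Parlett [2]. To form $\bar G$, each $1\times1$ pivot $d$ is replaced by $\max(|d|,\vartheta_0)$, for a fixed $\vartheta_0>0$. The direction $d_n$ is a multiple of the column of $Y^{-T}$ associated with the most negative pivot.

This is a modification of the kind used in [10]. No $2\times2$ pivots will occur. Throughout this section $s_0=1/|\delta_{\min}|$, so the first trial step has $t=\log2/|\delta_{\min}|$.

### 5.1. The barrier-free iteration

Multiplying $f$ and the threshold by the same positive constant leaves the barrier-free step unchanged. We may therefore work with a normalized threshold $\vartheta$. For small $\varepsilon>0$, define

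$$t_0=\log2,\qquad \nu=\frac{1-t_0}{2t_0^2},\qquad\vartheta=\varepsilon^3,\qquad \delta_1=\frac{3\vartheta}4,\qquad\delta_2=\vartheta+\frac{1-t_0}{16}\vartheta^2\varepsilon^2,$$

$$H=\begin{pmatrix}-1&\varepsilon\\ \varepsilon&(\nu-1)\varepsilon^2\end{pmatrix}\oplus\begin{pmatrix}\delta_1&0\\0&\delta_2\end{pmatrix}.$$

Let $x^*=(1,1,1,1)^T$, and write $e=x-x^*=(w_1,w_2,y_1,y_2)$ in the original axes. For $y_1,y_2>0$, we now use the coordinates

$$h=y_1,\qquad v=(w_1/y_2,\ w_2/y_2,\ y_2/y_1).$$

**Lemma 9.** *For small $\varepsilon$, the barrier-free first trial step for $\frac12e^THe$ induces a map $\mathcal G$ on $v$ that extends smoothly to a neighborhood of $0$. It satisfies $\mathcal G(0)=0$, and $\mathcal G'(0)$ has spectral radius less than one.*

*The ratios $(y_i)_+/y_i$ are smooth in $v$, with values $2^{-\delta_i}$ at $0$. These ratios and $\mathcal G$ also depend smoothly on small changes in the diagonal of $H$.*

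*Proof.* Let $g=He$, and let $a_1,\dots,a_4$ be the unit vectors. The pivots are $-1,\nu\varepsilon^2,\delta_1,\delta_2$, and their modified values are $1,\nu\varepsilon^2,\vartheta,\delta_2$. Hence $d_n$ is a multiple of $a_1$, and the last three components of $-d_x$ are $(w_2,\ g_3/\vartheta,\ g_4/\delta_2)$.

The search subspace is thus $\{\xi:\xi_2=\ell_1\xi_3+\ell_2\xi_4\}$, where the numbers $\pi_i=\ell_i\,g_{2+i}$ solve

$$\pi_1+\pi_2=g_2,\qquad \pi_1/\vartheta+\pi_2/\delta_2=w_2 . \tag{19}$$

The $\pi_i$ are linear in $w$. It follows that $\ell$ is a polynomial in $v$ that vanishes when $w=0$.

The step is $-\Gamma(\ell)g$, where $\Gamma=B\Phi(B^THB)B^T$ is symmetric and smooth near $\ell=0$. Up to $O(\|\ell\|^2)$, the columns of $B$ are $a_1$, $a_3+\ell_1a_2$ and $a_4+\ell_2a_2$.

Write $\varphi=\varphi_{t_0}$, and use brackets for divided differences. By (12) for $\Phi$, the entries of $\Gamma$ on and above the diagonal that are nonzero to first order are

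$$\Gamma_{11}=1,\qquad\Gamma_{2+i,2+i}=\varphi(\delta_i),\qquad \Gamma_{1,2+i}=\varepsilon\ell_i\,\varphi[-1,\delta_i],\qquad \Gamma_{2,2+i}=\ell_i\,\varphi(\delta_i).$$

If $\ell_1=0$, the subspace contains the eigenvector $a_3$ of $H$, and so $\Gamma_{j3}=0$ for $j\neq3$. For these $j$, the product $\Gamma_{j3}g_3$ is therefore $\pi_1$ times a smooth function of $\ell$.

This shows that $w_+/y_2$ and $(y_i)_+/y_i$ are smooth in $v$. The argument is unchanged if the diagonal of $H$ varies slightly. We obtain $\mathcal G(0)=0$ and

$$\mathcal G'(0)=\operatorname{diag}\big(2^{\delta_2}J,\ 2^{\delta_1-\delta_2}\big),$$

where $J$ is the linear map

$$(w_1)_+=w_1-g_1-\varepsilon\sum_i\pi_i\,\varphi[-1,\delta_i],\qquad (w_2)_+=w_2-\sum_i\pi_i\,\varphi(\delta_i).$$

We express $J$ in the coordinates $g_1$ and $q=g_2/\varepsilon$, which satisfy $g_1+q=\nu\varepsilon w_2$. With

$$\tilde\varphi(\delta)=\varphi[-1,\delta]-\varphi(\delta)=\frac{2^{-\delta}-2}{1+\delta},$$

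the map becomes

$$(g_1)_+=2g_1+\varepsilon\sum_i\pi_i\tilde\varphi(\delta_i),\qquad (g_1+q)_+=g_1+q-\nu\varepsilon\sum_i\pi_i\varphi(\delta_i).$$

For any smooth function $\psi$, equations (19) give

$$\sum_i\pi_i\psi(\delta_i)=\psi(\delta_1)g_2+\frac{\delta_2(\delta_2-\delta_1)}{\delta_2-\vartheta}\,\psi[\delta_1,\delta_2]\,(g_2-\vartheta w_2).$$

As $\varepsilon\to0$, the fraction is asymptotic to $4/((1-t_0)\varepsilon^2)$, and $g_2-\vartheta w_2=\varepsilon q-\varepsilon^2(g_1+q)/\nu$. Therefore

$$\varepsilon\sum_i\pi_i\psi(\delta_i)\longrightarrow\frac{4\psi'(0)}{1-t_0}\,q .$$

Since $\tilde\varphi'(0)=1-t_0$ and $\varphi'(0)=-t_0^2/2$, the matrix of $J$ in the coordinates $(g_1,q)$ tends to

$$\begin{pmatrix}2&4\\-1&-2\end{pmatrix},$$

whose square is zero. The spectral radius of $2^{\delta_2}J$ thus tends to zero. The remaining eigenvalue is $2^{\delta_1-\delta_2}<1$. □

### 5.2. The complete algorithm

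**Theorem 3.** *Assume C.4 and C.5, with $s_0=1/|\delta_{\min}|$ and $\sigma<\log2$. For every threshold $\vartheta_0>0$ and every $\phi>0$ there is a problem (1), with $n=4$, $m=0$ and quadratic $f$, that has a nondegenerate saddle point of index one as a trap for GFIPM.*

*In every iteration from the corresponding open sets, the first trial step is accepted and $f$ decreases strictly. Moreover, $d_n$ makes an angle less than $\phi$ with the eigenspace of the negative eigenvalue of $\nabla^2f$.*

*Proof.* Take $f=\frac{\vartheta_0}{2\vartheta}e^THe$. The angle between $a_1$ and the negative eigenspace of $H$ is $O(\varepsilon)$, and $\frac12\varphi_{2t_0}(\delta_2)\to\log2$ as $\varepsilon\to0$. Fix $\varepsilon$ so that Lemma 9 applies, this angle is less than $\phi$, and $\frac12\varphi_{2t_0}(\delta_2)>\sigma$.

Consider an $h$-regular iterate with $v$ small and $y_2\ge h^2$. After normalization, $G$ differs from $H$ by a diagonal matrix of size $O(h^3)$, and $d_g=Ge'$ with $e'=e+O(h^4)$. For small $h$, the direction $d_n$ is still a multiple of $a_1$, and it satisfies (4).

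The trial step is the barrier-free step for the matrix $G$ at the point $e'$. Since $y_2\ge h^2$, Lemma 9 gives

$$v_+=\mathcal G(v)+O(h^2),\qquad (y_i)_+/y_i=2^{-\delta_i}+O(\|v\|+h^2).$$

Choose a norm in which $\|\mathcal G'(0)\|<1$. A small ball in this norm is then invariant for small $h$, and $h$ decreases geometrically. The inequality $y_2\ge h^2$ is preserved, because $\delta_2<2\delta_1$. Regularity is preserved by Lemma 7.

The quotient of the model decrease (7) and $s_0\|d_g\|^2$ is unaffected by the normalization. As $v$ and $h$ tend to zero, its lower limit is at least $\frac12\varphi_{2t_0}(\delta_2)>\sigma$.

The changes in $L_A$ and in $f$ differ from the change in the model by $O(h^5)$, while $\|d_g\|$ is bounded below by a positive multiple of $h$. The trial step therefore satisfies (6) and decreases $f$.

Imposing the initial conditions with strict inequalities gives a nonempty open set, and the result follows by induction. □

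In the barrier-free iteration, the angle cannot be reduced to zero. Suppose that every search subspace contains a fixed eigenvector $o$ of $H$ with eigenvalue $\delta<0$. Each step (5) then multiplies $o^Te$ by $\exp(-t\delta)>1$, so convergence to the saddle requires $o^Te_0=0$. The same argument excludes such an example in three variables when the three directions are linearly independent.

## 6. Conclusions

Placing a direction of negative curvature in the search subspace does not ensure that a method avoids nonminimizers, even from almost all initial values. Under conventions C.1–C.4, the gradient flow search can converge to a maximizer, and this behavior is stable under perturbation of the problem. Adding further directions of negative curvature does not remove it. With three directions, steepest descent is the only linear rule whose barrier-free iteration is free of it on the problems (13).

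These results do not contradict the local theorem of [9], whose hypotheses exclude our limits. They also do not show that the failure is common. The attracting sets may be small, they require small initial $\mu$ and $z$, and the example of Section 5 is finely tuned to the pivot threshold.

Our arguments do not cover penalty parameters that vary in the presence of negative curvature, or trial values $s_0$ that grow as $d_g\to0$. The second possibility seems the natural remedy. Our examples rely on steps that shrink in proportion to the gradient, whereas the second-order guarantees in [3, 10] and in Zeng et al. [15] come from steps that do not.
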